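\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\RL}{R_{\mathrm{L}}}
\newcommand{\RP}{R_{\mathrm{P}}}
\newcommand{\RT}{R_{\mathrm{TS}}}

\begin{document}

\title{Linear Rate-Distortion-Classification Representations for Bernoulli Sources:\\ A Sharp Threshold for Time Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rate at which a single binary linear encoder can serve a family of per-letter distortion and classification objectives. The source is i.i.d.\ $\mathrm{Bern}(q)$ with $0<q<1/2$. We first prove a lower bound on the entropy of a linear representation in terms of the channels that it induces on individual source bits. The bound is attained whenever the encoder sends parities of disjoint groups of bits. For Hamming distortion and arbitrary finite labels, it shows that time sharing between lossless coding and no coding is optimal. For general distortion measures, it shows that disjoint parities are optimal among linear encoders within a factor $17/16$, and that the factor tends to one as $q\to0$. Finally, we prove that time sharing is optimal among linear encoders for every family of objectives if and only if $q\ge q^*\approx0.1768$, where $q^*$ solves $H_b(2q(1-q))=2(1-2q)H_b(q)$. The same condition is necessary and sufficient for universal linear representations never to incur a rate penalty.
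\end{abstract}

\section{Introduction}
A compressed source is often put to several uses, and one distortion measure need not describe them all. The rate-distortion-perception framework~\cite{BM} and the rate-distortion-classification (RDC) framework~\cite{Wang} therefore place further constraints on the reconstruction. When one encoder must serve many operating points, its output is called a \emph{universal representation}, and its excess rate over the most demanding single point is the \emph{rate penalty}~\cite{Zhang,Nam}.

Nguyen, Nguyen, and Bose~\cite{NNB} studied these questions for Bernoulli sources with Hamming distortion and a binary symmetric label. Their one-shot RDC formula is the rate of \emph{time sharing}, in which a source bit is either sent losslessly or discarded. Block codes can do better. All four one-shot maps from a bit to a bit are affine over $\F_2$, however. One may therefore ask whether long blocks still help when the encoder remains linear.

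For Hamming distortion alone, this is a question of Massey~\cite{Massey}. Ancheta~\cite{Ancheta} showed that time sharing is optimal among linear encoders for an unbiased source. Wu~\cite{Wu} recently proved this for every bias, using an entropy bound that holds on each coset of a linear code. Wu's theorem is the result closest to ours. Encoders built from short parity queries were studied by Mazumdar and Pal~\cite{MP}. Girish, Cung, and Telatar~\cite{GCT} showed that truncation is the best linear scheme for certain distributed tests on unbiased sources. These results concern particular tasks, whereas a universal representation may be used for any task.

In this paper, we treat all per-letter distortion and classification objectives together. The basis is a sharp inequality for the entropy of a linear image of a Bernoulli vector (Theorem~\ref{thm:main}). It first shows that the formula of~\cite{NNB} is the exact RDC function of linear encoders under Hamming distortion, and extends that formula to every label (Theorem~\ref{thm:hamming}). The distortion part of this statement is Wu's theorem, of which we obtain a different proof. We then show that every linear encoder can be replaced by parities of disjoint groups, at no more than $17/16$ times the rate (Theorem~\ref{thm:parity}). For sparse sources with asymmetric costs, such parities beat time sharing by an unbounded factor. Finally, we determine exactly the sources for which time sharing is optimal for all objectives, and for which linear universality is always free (Theorem~\ref{thm:threshold}).

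We use several established tools. Writing an entropy as an integral over extrinsic channels is the generalized area theorem of M\'easson \emph{et al.}~\cite{MMRU}. Moment expansions for symmetric channels are standard~\cite{RU}, and Reeves and Pfister~\cite{RP} combined them with the Efron--Stein inequality to analyze Reed--Muller codes. The main additional step here is that the extrinsic moments are submultiplicative in the noise level, and that this property suffices to bound the integral sharply.

\section{RDC Tradeoff with Linear Encoders}

\subsection{Problem Formulation}
Let $X^n$ have i.i.d.\ $\mathrm{Bern}(q)$ coordinates, with $0<q<1/2$ throughout. Entropies and rates are in nats, and $H_b$ is the binary entropy function. An \emph{objective} is a tuple $\theta=(\Delta,p_{S|X},D,C)$ that imposes two per-letter constraints, as in the asymptotic formulation of~\cite{NNB}.

\textbf{Distortion constraint.}
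The reconstruction alphabet is finite and contains $\{0,1\}$. The measure $\Delta$ is nonnegative, with $\Delta(0,0)=\Delta(1,1)=0$ and $D_{\max}=\min_{\hat x}\E[\Delta(X,\hat x)]>0$. For a given $D\ge0$, we require
\begin{equation}\label{eq:D}
\frac1n\sum_{i=1}^n\E[\Delta(X_i,\hat X_i)]\le D.
\end{equation}

\textbf{Classification constraint.}
Each $X_i$ has a finite-valued label $S_i$, produced by a memoryless channel $p_{S|X}$ with $I(X;S)>0$. For a given $C\ge H(S|X)$, we require
\begin{equation}\label{eq:C}
\frac1n\sum_{i=1}^nH(S_i|\hat X_i)\le C.
\end{equation}
The choice $C=H(S)$ removes this constraint.

\begin{definition}[\textbf{Linear RDC Function}]
A \emph{linear encoder} consists of a blocklength $n$, a finite-valued seed $U$ independent of the source and labels, and binary matrices $A_U$. It sends $Z=A_UX^n$, computed over $\F_2$, at rate $H(Z|U)/n$. It \emph{meets} a nonempty family $\Theta$ of objectives if, for each $\theta\in\Theta$, some decoder $p_{\hat X^n|Z,U}$ satisfies \eqref{eq:D} and \eqref{eq:C}. The infimum of the rates of such encoders is $\RL(\Theta)$. We write $\RL(\theta)$ for $\RL(\{\theta\})$.
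\end{definition}

The decoders are unrestricted, and members of $\Theta$ may have different distortion measures and labels. Since $H(Z|U)\le k\ln2$ for matrices with $k$ rows, our lower bounds also apply when rate is measured by the number of rows.

\textbf{Time sharing.}
Send a fixed fraction $\alpha$ of the bits, and reconstruct the others by the best constant. The left sides of \eqref{eq:D} and \eqref{eq:C} become $(1-\alpha)D_{\max}$ and $H(S)-\alpha I(X;S)$. Hence
\begin{equation}\label{eq:ach}
\RL(\Theta)\le\sup_{\theta\in\Theta}\RT(\theta),
\end{equation}
where
\begin{equation}\label{eq:TS}
\RT(\theta)=H_b(q)\max\Big\{0,\,1-\frac{D}{D_{\max}},\,\frac{H(S)-C}{I(X;S)}\Big\}.
\end{equation}
For Hamming distortion and a binary symmetric label, \eqref{eq:TS} is the formula of~\cite[Theorem~2]{NNB}. The derivation there conditions the classification loss on the seed. Here the position $i$ plays the role of that seed.

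\subsection{An Entropy Inequality for Linear Representations}
Define
\[
\rho=1-2q=e^{-T},\qquad \eta(t)=H_b\Big(\frac{1-e^{-t}}2\Big),
\]
so that $\eta(T)=H_b(q)$. We say that a binary symmetric channel (BSC) has \emph{correlation} $m$ if its crossover probability is $(1-m)/2$.

\begin{definition}[\textbf{Extrinsic Correlation}]\label{def:m}
Let $A$ have columns $a_1,\dots,a_n$, and let $Z=AX^n$. Put $N_i=\sum_{l\ne i}a_lX_l$, and let $Y_i$ be the coset $\{N_i,N_i+a_i\}$. If $a_i\ne0$, choose a character $\chi(z)=(-1)^{w\cdot z}$ with $\chi(a_i)=-1$, and set
\[
m_i=\big|\E[\chi(N_i)\,|\,Y_i]\big|.
\]
This random variable does not depend on the choice of $\chi$. If $a_i=0$, set $m_i=0$.
\end{definition}

The coset $Y_i=\{Z,Z+a_i\}$ is known to the decoder and is independent of $X_i$. If $a_i\ne0$, then $Z$ is equivalent to the pair $(Y_i,\chi(Z))$, and $\chi(Z)=(-1)^{X_i}\chi(N_i)$. Thus, given $Y_i$, the channel from $X_i$ to $Z$ is equivalent to a BSC of correlation $m_i$. This also holds if $a_i=0$. For an encoder with a seed, we regard $m_i$ as a function of the \emph{state} $(U,Y_i)$.

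A \emph{parity encoder} is a linear encoder in which the rows of each matrix have disjoint supports. A bit in a group of size $k$ has $m_i=\rho^{k-1}$, and the group costs $\eta(kT)/k$ per bit. We extend this cost to real group sizes by
\begin{equation}\label{eq:c}
c(m)=\frac{\eta(\kappa T)}{\kappa},\qquad \kappa=1+\frac{\ln m}{\ln\rho},
\end{equation}
for $0<m\le1$, and $c(0)=0$. The function $c$ is continuous on $[0,1]$, and $c(1)=H_b(q)$.

\begin{theorem}\label{thm:main}
For every $0<q<1/2$ and every binary matrix $A$ with $n$ columns,
\begin{equation}\label{eq:main}
H(AX^n)\ \ge\ \sum_{i=1}^n\E[c(m_i)].
\end{equation}
Equality holds if the rows of $A$ have disjoint supports.
\end{theorem}

\begin{proof}
The argument is given in Appendix~\ref{app:main}.
\end{proof}

\subsection{The RDC Function under Hamming Distortion}
Theorem~\ref{thm:main} reduces a converse for all linear encoders to a comparison between $c(m)$ and the usefulness of one BSC of correlation $m$. For Hamming distortion and for every label, the best ratio of usefulness to cost occurs at $m=1$.

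\begin{theorem}\label{thm:hamming}
Let $0<q<1/2$. If every objective in $\Theta$ uses Hamming distortion, with arbitrary label channels, then
\[
\RL(\Theta)=\sup_{\theta\in\Theta}\RT(\theta).
\]
\end{theorem}

\begin{proof}
Appendix~\ref{app:hamming} contains the two comparisons.
\end{proof}

\section{Achievable Region of a Linear Representation}
Other distortion measures can favor larger groups. The next result shows that overlapping parity checks offer little beyond this choice of group sizes. Let $\RP(\Theta)$ be the infimum of the rates of parity encoders that meet $\Theta$.

\begin{theorem}\label{thm:parity}
There is a function $\gamma$ on $(0,1/2)$, with $1\le\gamma(q)\le17/16$ and $\gamma(q)\to1$ as $q\to0$, that has the following property. For each linear encoder of rate $R$, there is a parity encoder of rate at most $\gamma(q)R$ that meets every objective met by the first encoder. Consequently, for every $\Theta$,
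\[
\RL(\Theta)\le\RP(\Theta)\le\gamma(q)\,\RL(\Theta).
\]
\end{theorem}

\begin{proof}
The parity encoder is constructed in Appendix~\ref{app:parity}.
\end{proof}

If $\Theta$ contains only distortion constraints, $\RP(\Theta)$ is the value of a linear program. Let $d_\theta(k)$ be the least distortion attainable from one BSC of correlation $\rho^{k-1}$, with $k=\infty$ denoting a discarded bit. Then
\begin{align*}
\RP(\Theta)=\inf_w\ &\sum_kw_k\,c(\rho^{k-1})\\
\text{s.t. }&\sum_kw_k\,d_\theta(k)\le D\quad\text{for all }\theta\in\Theta,
\end{align*}
where $w$ ranges over finitely supported laws of the size of the group containing a random bit.

For an example, consider the \emph{balanced error}, which is the mean of the miss and false-alarm probabilities. Its reconstruction alphabet is $\{0,1\}$, with $\Delta(1,0)=1/(2q)$ and $\Delta(0,1)=1/(2(1-q))$. A BSC of correlation $m$ permits distortion $(1-m)/2$ and no less, and $D_{\max}=1/2$. Define
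\begin{equation}\label{eq:phi}
\varphi(t)=\frac{e^t\eta(t)}{t},\quad\text{so that}\quad c(m)=T\rho\,\varphi(\kappa T)\,m.
\end{equation}
Appendix~\ref{app:threshold} shows that $\varphi$ is strictly convex and tends to infinity at both ends of $(0,\infty)$. Let $t_*\approx0.64$ be its minimizer.

\begin{corollary}\label{cor:balanced}
Let $k$ be a positive integer, and choose $q$ so that $T=t_*/k$. Let $\theta$ require only a balanced error of at most $D$, where $0<1-2D\le\rho^{k-1}$. Then groups of size $k$ are exactly optimal among linear encoders, and
\[
\RL(\theta)=(1-2D)\frac{\eta(kT)}{k\rho^{k-1}}.
\]
The ratio $\RT(\theta)/\RL(\theta)=\varphi(t_*/k)/\varphi(t_*)$ tends to infinity with $k$.
\end{corollary}

\begin{proof}
Meeting $\theta$ requires $\frac1n\sum_i\E[m_i]\ge1-2D$. By \eqref{eq:main} and \eqref{eq:phi}, the rate is at least $(1-2D)T\rho\,\varphi(t_*)$, which is the stated value. To attain it, send the parity of $k$ bits with probability $(1-2D)/\rho^{k-1}$, and send nothing otherwise. Finally, $\RT(\theta)=(1-2D)T\rho\,\varphi(T)$.
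\end{proof}

\section{Universal Linear Representation}
We now ask for which sources time sharing serves all objectives as well as any linear encoder of the same rate.

\begin{definition}[\textbf{Linear Rate Penalty}]
Following~\cite{Zhang,NNB}, but allowing only linear encoders in both terms, define
\[
\Lambda(\Theta)=\RL(\Theta)-\sup_{\theta\in\Theta}\RL(\theta).
\]
\end{definition}

\begin{theorem}\label{thm:threshold}
The equation
\begin{equation}\label{eq:qstar}
H_b\big(2q(1-q)\big)=2(1-2q)H_b(q)
\end{equation}
has a unique root $q^*\approx0.1768$ in $(0,1/2)$. For $0<q<1/2$, the following are equivalent.
\begin{enumerate}
\item[(i)] $q\ge q^*$.
\item[(ii)] $H(AX^n)\ge H_b(q)\sum_i\E[m_i]$ for every binary matrix $A$.
\item[(iii)] $\RL(\Theta)=\sup_{\theta\in\Theta}\RT(\theta)$ for every $\Theta$.
\item[(iv)] $\Lambda(\Theta)=0$ for every $\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
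The equivalences are established in Appendix~\ref{app:threshold}.
\end{proof}

Equation \eqref{eq:qstar} is the case of equality in (ii) for the encoder $X_1\oplus X_2$. Thus, if any linear encoder of any length beats time sharing on some objective, the parity of two bits already beats it on the balanced error.

Theorem~\ref{thm:main} alone gives (ii) only for $T\ge t_*$, because the cost \eqref{eq:c} allows group sizes between one and two. To reach $q^*$, we control that range with a second inequality.

\section{Conclusion}
For Bernoulli sources and per-letter objectives, the performance of binary linear encoders is governed by parities of disjoint groups. Groups of size one are optimal for Hamming distortion with any labels, and they are optimal for all objectives exactly when $q\ge q^*$. For general objectives with $q<q^*$, we determined the optimal linear rate only within a factor of at most $17/16$. Whether $\RL(\Theta)=\RP(\Theta)$ always holds is left open.

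\begin{thebibliography}{99}
\bibitem{BM} Y. Blau and T. Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{Proc. ICML}, 2019, pp. 675--685.
\bibitem{Wang} Y. Wang, Y. Wu, S. Ma, and Y.-J. A. Zhang, ``Lossy compression with data, perception, and classification constraints,'' in \emph{Proc. IEEE ITW}, 2024, pp. 366--371.
\bibitem{Zhang} G. Zhang, J. Qian, J. Chen, and A. Khisti, ``Universal rate-distortion-perception representations for lossy compression,'' in \emph{Proc. NeurIPS}, 2021, pp. 11517--11529.
\bibitem{Nam} N. Nguyen, T. Nguyen, T. Nguyen, and B. Bose, ``Universal rate-distortion-classification representations for lossy compression,'' arXiv:2504.09025, 2025.
\bibitem{NNB} N. Nguyen, T. Nguyen, and B. Bose, ``Rate-distortion-classification representation theory for Bernoulli sources,'' arXiv:2601.11919, 2026.
\bibitem{Massey} J. L. Massey, ``Joint source and channel coding,'' in \emph{Communication Systems and Random Process Theory}. Sijthoff \& Noordhoff, 1978, pp. 279--293.
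\bibitem{Ancheta} T. C. Ancheta, Jr., ``Bounds and techniques for linear source coding (Ph.D. thesis abstract),'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 2, p. 276, 1978.
\bibitem{Wu} Y. Wu, ``Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta--Massey,'' arXiv:2608.22837, 2026.
\bibitem{MP} A. Mazumdar and S. Pal, ``Semisupervised clustering by queries and locally encodable source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 2, pp. 1141--1155, 2021.
\bibitem{GCT} A. Girish, R. D. H. Cung, and E. Telatar, ``On the suboptimality of linear codes for binary distributed hypothesis testing,'' arXiv:2601.10526, 2026.
\bibitem{MMRU} C. M\'easson, A. Montanari, T. Richardson, and R. Urbanke, ``The generalized area theorem and some of its consequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 11, 2009.
\bibitem{RU} T. Richardson and R. Urbanke, \emph{Modern Coding Theory}. Cambridge Univ. Press, 2008.
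\bibitem{RP} G. Reeves and H. D. Pfister, ``Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, no. 2, 2024.
\bibitem{NBU} A. W. Marshall and F. Proschan, ``Classes of distributions applicable in replacement with renewal theory implications,'' in \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol. 1, 1972.
\bibitem{WZ} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 6, pp. 769--772, 1973.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Karlin} S. Karlin, \emph{Total Positivity}, vol. 1. Stanford Univ. Press, 1968.
\end{thebibliography}

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
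We will repeatedly use the expansion
\begin{equation}\label{eq:series}
\eta'(t)=e^{-t}\artanh(e^{-t})=\sum_{j\ge1}\frac{e^{-2jt}}{2j-1}.
\end{equation}
We also need a fact about submultiplicative functions. In reliability theory, its hypothesis is the ``new better than used'' property~\cite{NBU}.

\begin{lemma}\label{lem:avg}
Let $v:[0,T]\to(0,1]$ be continuous, with $v(s+t)\le v(s)v(t)$ whenever $s,t\ge0$ and $s+t\le T$. Then
\[
\int_0^Tv(t)\,dt\ge\int_0^Tv(T)^{t/T}\,dt.
\]
\end{lemma}

\begin{proof}
Rescale so that $T=1$. Write $v(t)=e^{-\beta t-\ell(t)}$ with $\beta=-\ln v(1)\ge0$. Then $\ell$ is superadditive and $\ell(1)=0$.

For an integer $k\ge0$, let $(V_1,\dots,V_{k+2})$ be uniform on the probability simplex. Superadditivity gives $\sum_l\ell(V_l)\le\ell(1)=0$. Each $V_l$ has density $(k+1)(1-t)^k$, so
\[
\int_0^1(1-t)^k\ell(t)\,dt\le0.
\]
The expansion $e^{-\beta t}=e^{-\beta}\sum_k\beta^k(1-t)^k/k!$ has nonnegative coefficients. Hence $\int_0^1e^{-\beta t}\ell(t)\,dt\le0$. Now integrate the inequality $v(t)\ge e^{-\beta t}(1-\ell(t))$.
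\end{proof}

\textbf{The entropy as an integral.}
Give the bits independent laws with $\E[(-1)^{X_l}]=e^{-t_l}$, and let $F(t_1,\dots,t_n)=H(AX^n)$. This function is smooth on $(0,\infty)^n$, continuous on $[0,\infty)^n$, and zero at the origin. Zero columns affect neither side of \eqref{eq:main}, so we discard them. By the discussion after Definition~\ref{def:m},
\[
F=H(Y_i)+\E[\eta(t_i-\ln m_i)],
\]
where $\eta(\infty)=\ln2$. The law of $(Y_i,m_i)$ does not depend on $t_i$.

Let $u_{ij}(t)=\E[m_i^{2j}]$ when every $t_l$ equals $t$. Differentiating in $t_i$, using \eqref{eq:series}, and integrating along the diagonal gives
\begin{equation}\label{eq:K}
H(AX^n)=\sum_iK_i,\quad K_i=\sum_{j\ge1}\int_0^T\frac{e^{-2jt}u_{ij}(t)}{2j-1}\,dt.
\end{equation}

\textbf{Submultiplicativity.}
Fix $i$. Let $N'$ and $N''$ be independent versions of $N_i$ at levels $s$ and $t$, with cosets $Y'$ and $Y''$. Then $N'+N''$ is a version of $N_i$ at level $s+t$, and its coset is $Y'+Y''$. Moreover,
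\[
\E[\chi(N'+N'')|Y',Y'']=\E[\chi(N')|Y']\,\E[\chi(N'')|Y''].
\]
Condition this identity on $Y'+Y''$, and apply Jensen's inequality to the power $2j$. We obtain
\[
u_{ij}(s+t)\le u_{ij}(s)\,u_{ij}(t).
\]
Also $1\ge u_{ij}(t)\ge(\E[\chi(N_i)])^{2j}\ge e^{-2jnt}$, so $u_{ij}$ is positive and continuous at zero. For $t>0$, it is a rational function of $e^{-t}$ without poles, and hence is smooth.

\textbf{Completion.}
Lemma~\ref{lem:avg}, applied to $e^{-2jt}u_{ij}(t)$, yields
\begin{equation}\label{eq:K2}
K_i\ge\sum_{j\ge1}\int_0^T\frac{e^{-2jt}\,u_{ij}(T)^{t/T}}{2j-1}\,dt.
\end{equation}
Now let $m_i$ refer to level $T$, with $\kappa_i$ given by \eqref{eq:c}. Since $t/T\le1$, concavity gives
\[
u_{ij}(T)^{t/T}\ge\E\big[m_i^{2jt/T}\big]=\E\big[e^{-2j(\kappa_i-1)t}\big].
\]
Therefore
\[
K_i\ge\E\int_0^T\eta'(\kappa_it)\,dt=\E[c(m_i)],
\]
where the event $m_i=0$ contributes zero. This proves \eqref{eq:main}. If the rows have disjoint supports, a row of weight $k$ contributes $\eta(kT)$ to each side. \hfill$\square$

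\subsection{Proof of Theorem~\ref{thm:hamming}}\label{app:hamming}
Write $\delta=(1-m)/2$, and let $\kappa$ be as in \eqref{eq:c}.

\textbf{Distortion.}
The least Hamming distortion from a BSC of correlation $m$ is $\min\{q,\delta\}$. We claim that
\begin{equation}\label{eq:ham}
c(m)\ge H_b(q)\,(1-\delta/q)_+,
\end{equation}
with equality only for $m\in\{0,1\}$. This is immediate if $\delta=0$ or $\delta\ge q$. If $0<\delta<q$, convexity of $-\ln(1-2\delta)$ gives $0<\kappa-1\le\delta/q$. Since $\eta$ is increasing,
\[
\frac{c(m)}{H_b(q)}\ge\frac1\kappa>2-\kappa\ge1-\frac\delta q.
\]

\textbf{Classification.}
Let $B\sim\mathrm{Bern}(\delta)$ be independent of $(X,S)$. We claim that
\begin{equation}\label{eq:label}
I(S;X\oplus B)\le\frac{c(m)}{H_b(q)}\,I(X;S).
\end{equation}
Assume $m>0$, since otherwise both sides vanish. Put $x=-\ln m=(\kappa-1)T$, and define $T'\in[0,T)$ by $\eta(T')=H(X|S)$. In this notation, Mrs.\ Gerber's lemma~\cite{WZ} states that $H(X\oplus B|S)\ge\eta(T'+x)$. By \eqref{eq:series}, $\eta'$ is log-convex, so $\eta'(t+x)/\eta'(t)$ is nondecreasing in $t$. Thus
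\begin{equation}\label{eq:mgl}
I(S;X\oplus B)\le\int_{T'}^T\eta'(t+x)\,dt\le\frac{\eta'(\kappa T)}{\eta'(T)}\,I(X;S).
\end{equation}

Let $b=b(t)=2\artanh(e^{-t})$. Then $-b'=1/\sinh t=\sinh b$, and
\[
-\frac{t\eta''(t)}{\eta'(t)}=t+\frac{t}{b\sinh t}.
\]
The logarithmic derivative of the last term is
\[
\frac1t-\coth t+\frac{\sinh b}{b}.
\]
It is positive, because $\coth t-1/t<1<(\sinh b)/b$. Hence $-t\eta''(t)/\eta'(t)$ is increasing, which implies that $\eta'(\kappa t)/\eta'(t)$ is nonincreasing in $t$. It follows that
\[
c(m)=\int_0^T\eta'(\kappa t)\,dt\ge\frac{\eta'(\kappa T)}{\eta'(T)}\,\eta(T).
\]
Together with \eqref{eq:mgl}, this proves \eqref{eq:label}.

\textbf{Completion.}
Suppose that a linear encoder of rate $R$ meets $\theta$. Theorem~\ref{thm:main}, applied for each value of $U$, gives
\begin{equation}\label{eq:rate}
R\ge\frac1n\sum_i\E[c(m_i)].
\end{equation}
The state $(U,Y_i)$ is independent of $(X_i,S_i)$. Averaging \eqref{eq:ham} over the state and over $i$ gives $R\ge H_b(q)(1-D/q)$. Averaging \eqref{eq:label} gives
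\[
H(S)-C\le\frac1n\sum_iI(S_i;Z,U)\le\frac{R}{H_b(q)}\,I(X;S).
\]
So $R\ge\RT(\theta)$, and \eqref{eq:ach} completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:parity}}\label{app:parity}
We first round a real group size to the two adjacent integers.

\begin{lemma}\label{lem:round}
There is a function $\gamma$, with $1\le\gamma(q)\le17/16$ and $\gamma(q)\to1$ as $q\to0$, such that the following holds. For each $m\in[0,1]$, there is a random $G\in\{1,2,\dots,\infty\}$, taking at most two values, with
\[
\E[\rho^{G-1}]=m,\qquad \E[c(\rho^{G-1})]\le\gamma(q)\,c(m).
\]
\end{lemma}

\begin{proof}
If $m=0$ or $\kappa$ is an integer, take $G$ constant. Otherwise write $\kappa=k+x$, with $k\ge1$ an integer and $0<x<1$. Let $G=k$ with probability $\alpha=(\rho^x-\rho)/(1-\rho)$, and let $G=k+1$ otherwise. Then $\E[\rho^{G-1}]=m$.

Write $\eta_k=\eta(kT)$. The quantity $\eta(\kappa T)=H_b((1-\rho m)/2)$ is concave in $m$, so it is at least $\alpha\eta_k+(1-\alpha)\eta_{k+1}$. Hence
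\begin{equation}\label{eq:ratio}
\frac{\E[c(\rho^{G-1})]}{c(m)}\le\frac{k+x}{1+\omega}\Big(\frac1k+\frac{\omega}{k+1}\Big),
\end{equation}
where $\omega=(1-\alpha)\eta_{k+1}/(\alpha\eta_k)$. The right side decreases in $\omega$. Using $\sinh(xT/2)\ge xT/2$ and the convexity of $\sinh$ on $[0,\infty)$,
\[
\frac{1-\alpha}{\alpha}=\frac{e^{T/2}\sinh(xT/2)}{\sinh((1-x)T/2)}\ge\frac{x}{1-x}\cdot\frac{T}{1-\rho}.
\]
Thus $\omega\ge\Gamma_kx/(1-x)$, where
\[
\Gamma_k=\frac{T}{1-\rho}\cdot\frac{\eta_{k+1}}{\eta_k}.
\]
The right side of \eqref{eq:ratio} is therefore at most
\[
1+\frac{x(1-x)}{1-x+\Gamma_kx}\Big(\frac1k-\frac{\Gamma_k}{k+1}\Big)\le1+\varepsilon_k,
\]
where
\[
\varepsilon_k=\frac{1}{(1+\sqrt{\Gamma_k})^2}\Big(\frac1k-\frac{\Gamma_k}{k+1}\Big)_+.
\]
The last step uses $1/x+\Gamma_k/(1-x)\ge(1+\sqrt{\Gamma_k})^2$. Set $\gamma(q)=1+\sup_k\varepsilon_k$.

Since $T/(1-\rho)\ge2/(1+\rho)\ge1$, we have $\Gamma_k\ge1$. Hence $\varepsilon_k\le1/(4k(k+1))$, which is at most $1/24$ for $k\ge2$.

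For $k=1$, we use that $H_b(p)/\sqrt{p(1-p)}$ is nondecreasing on $(0,1/2]$. Indeed, its derivative has the sign of $(1-p)\ln(1-p)-p\ln p$, which is concave on $[0,1/2]$ and vanishes at both ends. This gives
\[
\frac{\eta_2}{\eta_1}\ge\sqrt{1+\rho^2}\ge\frac{1+\rho}{\sqrt2}.
\]
So $\Gamma_1\ge\sqrt2$, and $\varepsilon_1\le(1-2^{-1/2})/(1+2^{1/4})^2<1/16$.

Finally, $\eta(t)\sim(t/2)\ln(1/t)$ as $t\to0$. For each fixed $k$, it follows that $\Gamma_k\to(k+1)/k$ and $\varepsilon_k\to0$ as $q\to0$. The uniform bound $\varepsilon_k\le1/(4k(k+1))$ now gives $\gamma(q)\to1$.
\end{proof}

\textbf{The encoder.}
Fix a linear encoder of length $n$ and rate $R$. For each $i$, the new seed contains a copy of the state $(U,Y_i)$, generated independently of the new source. It also contains a group size $G_i$, drawn by Lemma~\ref{lem:round} for the value of $m_i$ in that state. Only finitely many sizes occur. Let $L$ be a common multiple of the finite ones.

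The new encoder acts on $n$ blocks of $L$ bits. It divides block $i$ into groups of size $G_i$ and sends their parities, or sends nothing if $G_i=\infty$. By Lemma~\ref{lem:round} and \eqref{eq:rate}, its rate is
\[
\frac1n\sum_i\E[c(\rho^{G_i-1})]\le\gamma(q)R.
\]

\textbf{The decoders.}
Consider a bit $X$ in block $i$. Let $X'$ be the parity of its group, or a fresh fair bit if $G_i=\infty$. Given the state, and averaged over $G_i$, the channel from $X$ to $X'$ is a BSC of correlation $m_i$. From the state and $X'$, a decoder can therefore form a pair whose joint law with $X$ is that of $(Z,U)$ with $X_i$.

Apply an original decoder to this pair, and keep its $i$th output as the reconstruction of $X$. This reproduces the law of $(X_i,S_i,\hat X_i)$ at every position of block $i$. The averages in \eqref{eq:D} and \eqref{eq:C} are thus unchanged, for every objective. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
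Write $h=H_b(q)$.

\textbf{The threshold.}
By \eqref{eq:series},
\[
\varphi(t)=\sum_{j\ge1}\frac1{2j-1}\int_0^1e^{(1-2js)t}\,ds,
\]
so $\varphi$ is strictly convex. It tends to infinity as $t\to0$, because $\eta(t)\sim(t/2)\ln(1/t)$, and as $t\to\infty$, because $\eta(t)\to\ln2$. The difference $\varphi(2T)-\varphi(T)$ is therefore negative for $T\le t_*/2$, positive for $T\ge t_*$, and strictly increasing in between. It has the sign of $\eta(2T)-2\rho h$. Hence \eqref{eq:qstar} has a unique root, and
\begin{equation}\label{eq:equiv}
q\ge q^*\iff\varphi(2T)\ge\varphi(T)\iff\eta(2T)\ge2\rho h.
\end{equation}
At $q=0.175$, we have $\eta(2T)=0.6010\ldots$ and $2\rho h=0.6028\ldots$. Thus $q\ge q^*$ implies $\rho<0.65$.

\textbf{Two auxiliary facts.}
The first is a further bound on the decay of the second extrinsic moment.

\begin{lemma}\label{lem:var}
Let $a_i\ne0$, and let $u(t)=u_{i1}(t)$ be as in Appendix~\ref{app:main}. Then
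\[
t\mapsto\frac{1-u(t)}{u(t)\,(e^{2t}-1)}
\]
is nondecreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
Fix $t>0$, and let $\E_s$ denote expectation at level $s$. Put $g(Y_i)=\E_t[\chi(N_i)|Y_i]$ and $W=\chi(N_i)g(Y_i)$. We regard $W$ as a fixed function of $(X_l)_{l\ne i}$, and write $W^{(l)}$ for its value after $X_l$ is flipped. Since $\E_t[W]=\E_t[W^2]=u(t)$, the variance of $W$ is $u(t)(1-u(t))$.

At level $s$, the least mean squared error in estimating $\chi(N_i)$ from $Y_i$ is $1-u(s)$. Thus $1-u(s)\le\E_s[(1-W)^2]$, with equality at $s=t$. The derivatives of the two sides agree there. Raising the level flips each bit at rate $1/2$, so
\[
-u'(t)=\frac12\sum_{l\ne i}\E_t\big[(1-W^{(l)})^2-(1-W)^2\big].
\]
Now $(1-W^{(l)})^2$ is the squared error of the estimate $\chi(a_l)g(Y_i+a_l)$, which is also a function of $Y_i$. By the orthogonality principle, the $l$th summand equals $\E_t[(W-W^{(l)})^2]$.

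For a function of i.i.d.\ $\mathrm{Bern}(p)$ bits, the Efron--Stein inequality~\cite[Theorem~3.1]{BLM} states that
\[
\operatorname{Var}(W)\le p(1-p)\sum_l\E[(W-W^{(l)})^2].
\]
Here $p(1-p)=(1-e^{-2t})/4$. Therefore $-u'\ge2u(1-u)/(1-e^{-2t})$, or equivalently,
\[
\Big(\frac{1-u}{u}\Big)'\ge\frac{2}{1-e^{-2t}}\cdot\frac{1-u}{u}.
\]
The factor $2/(1-e^{-2t})$ is the logarithmic derivative of $e^{2t}-1$, which proves the lemma.
\end{proof}

The second fact is an inequality in one variable. Its proof uses the variation-diminishing property of the Cauchy kernel~\cite{Karlin}, and we include the instance needed.

\begin{lemma}\label{lem:f}
Let $q\ge q^*$. Put $y=r^{-2}-1$, $y_0=\rho^{-2}-1$, and $v=(1+\lambda y)^{-1/2}$. Then
\[
f(\lambda)=\int_\rho^1v\artanh(rv)\,dr-\frac{h}{\sqrt{1+\lambda y_0}}
\]
is nonnegative for $0\le\lambda\le1$.
\end{lemma}

\begin{proof}
\emph{Endpoints.} Since $h=\int_\rho^1\artanh r\,dr$, we have $f(0)=0$. At $\lambda=1$ we have $v=r$, so $f(1)=\eta(2T)/2-\rho h\ge0$ by \eqref{eq:equiv}.

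\emph{Initial slope.} The integrand is convex in $\lambda$, so monotone convergence justifies differentiating it at $\lambda=0$. We obtain
\begin{align*}
2f'(0^+)&=y_0h-\int_\rho^1\Big(y\artanh r+\frac1r\Big)dr\\
&=y_0h-\Big(\rho+\frac1\rho\Big)\artanh\rho-\ln\frac{y_0}{4}.
\end{align*}
At $\rho=0.65$, the three terms are $0.63385$, $-1.69671$, and $1.07378$ to five decimals, so their sum exceeds $0.01$. By the first line, the derivative of this expression in $\rho$ is $(\rho^2-2h)/\rho^3$. This is negative for $\rho\le0.65$, where $2h>0.92$. Hence $f'(0^+)>0$ for every $q\ge q^*$.

\emph{Integral representation.} The substitution $\xi=(1-b^2)/y$ gives
\begin{align*}
v\artanh(rv)&=\int_0^r\frac{db}{1+\lambda y-b^2}\\
&=\int_{r^2}^{1/y}\frac{d\xi}{2(\lambda+\xi)\sqrt{1-\xi y}}.
\end{align*}
With $\xi_1=1/y_0$, we also have
\[
\frac1{\sqrt{1+\lambda y_0}}=\int_{\xi_1}^\infty\frac{d\xi}{\pi(\lambda+\xi)\sqrt{\xi y_0-1}}.
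\]
Exchanging the order of integration yields
\[
f(\lambda)=\int_0^\infty\frac{w(\xi)}{\lambda+\xi}\,d\xi,
\]
with absolute convergence for $\lambda\ge0$. Here $w$ does not depend on $\lambda$, and $w\ge0$ on $(0,\xi_1)$.

For $\xi>\xi_1$, the range of $r$ is $\xi/(1+\xi)\le r^2\le\min\{1,\xi\}$. An antiderivative of $1/(2\sqrt{1-\xi y})$ in $r$ is $\sqrt{(1+\xi)r^2-\xi}\,/(2(1+\xi))$. Therefore
\[
w(\xi)=\frac{\min\{1,\xi\}}{2(1+\xi)}-\frac{h}{\pi\sqrt{\xi y_0-1}},\qquad\xi>\xi_1.
\]
The function $\min\{1,\xi\}\sqrt{\xi y_0-1}/(1+\xi)$ increases from zero on $(\xi_1,1+2\xi_1)$, and then decreases to zero. So $w$ is nonpositive on $(\xi_1,\infty)$, except possibly on one bounded interval $(\xi_2,\xi_3)$. If there is no such interval, choose any $\xi_2=\xi_3>\xi_1$. With $P(\xi)=\prod_{k=1}^3(\xi_k-\xi)$, the product $wP$ is nonnegative, and it is positive for large $\xi$.

\emph{Signs.} Suppose that $f(\lambda_2)<0$ for some $\lambda_2\in(0,1)$. The initial slope provides $\lambda_1\in(0,\lambda_2)$ with $f(\lambda_1)>0$. Put $\lambda_0=0$ and $\lambda_3=1$. Partial fractions give
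\[
\frac{P(\xi)}{\prod_{k=0}^3(\xi+\lambda_k)}=\sum_{k=0}^3\frac{\beta_k}{\xi+\lambda_k},\quad
\beta_k=\frac{P(-\lambda_k)}{\prod_{l\ne k}(\lambda_l-\lambda_k)}.
\]
The sign of $\beta_k$ is $(-1)^k$. Multiplying by $w$ and integrating, we find that $\sum_k\beta_kf(\lambda_k)>0$. But the term $k=0$ vanishes, the terms $k=1,2$ are negative, and the term $k=3$ is nonpositive. This is a contradiction.
\end{proof}

\textbf{(i) implies (ii).}
By \eqref{eq:K}, it suffices to prove $K_i\ge h\,\E[m_i]$ for each nonzero column. We prove the stronger bound $K_i\ge h\mu$, where $\mu=u_{i1}(T)^{1/2}$. Jensen's inequality gives $u_{ij}(t)\ge u_{i1}(t)^j$ for all $t$ and $j$.

\textbf{Case 1: $\mu\le\rho$.}
Write $\mu=\rho^{\kappa-1}$, with $\kappa\ge2$. From \eqref{eq:K2} and $u_{ij}(T)\ge\mu^{2j}$, we get $K_i\ge c(\mu)$. Convexity of $\varphi$ and \eqref{eq:equiv} give $\varphi(\kappa T)\ge\varphi(T)$. By \eqref{eq:phi},
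\[
K_i\ge T\rho\,\varphi(T)\,\mu=h\mu.
\]

\textbf{Case 2: $\mu>\rho$.}
Write $\mu^2=1/(1+\lambda y_0)$, with $0\le\lambda<1$. For $0<t\le T$ and $r=e^{-t}$, Lemma~\ref{lem:var} gives $u_{i1}(t)\ge1/(1+\lambda y)=v^2$. By \eqref{eq:K} and Lemma~\ref{lem:f},
\[
K_i\ge\int_\rho^1\sum_{j\ge1}\frac{(rv)^{2j}}{2j-1}\,\frac{dr}r=\int_\rho^1v\artanh(rv)\,dr\ge h\mu.
\]

\textbf{(ii) implies (iii), and (iii) implies (iv).}
A BSC of correlation $m$ is obtained from an erasure channel of erasure probability $1-m$ by replacing each erasure with a fair bit. It therefore permits no distortion below $(1-m)D_{\max}$, and it conveys at most $mI(X;S)$ about a label.

Suppose that an encoder of rate $R$ meets $\theta$, and put $\bar m=\frac1n\sum_i\E[m_i]$. Averaging over states gives
\[
D\ge(1-\bar m)D_{\max},\qquad C\ge H(S)-\bar m\,I(X;S).
\]
By (ii), $R\ge h\bar m\ge\RT(\theta)$. Together with \eqref{eq:ach}, this gives (iii). Applying (iii) to $\Theta$ and to each of its members gives (iv).

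\textbf{(iv) implies (i).}
Suppose that $q<q^*$, and put $R_0=\eta(2T)/2$. Then $R_0<\rho h$ by \eqref{eq:equiv}. We use two objectives without classification constraints. The objective $\theta_1$ requires balanced error at most $q$. The encoder $X_1\oplus X_2$ meets it, so $\RL(\theta_1)\le R_0$. The objective $\theta_2$ requires Hamming distortion at most $q(1-R_0/h)$. By Theorem~\ref{thm:hamming}, $\RL(\theta_2)=R_0$.

If $\Lambda(\{\theta_1,\theta_2\})=0$, there are encoders that meet both objectives at rates tending to $R_0$. For each of them, consider the law of $m_i$ at a uniformly random index $i$. A subsequence of these laws converges weakly on $[0,1]$. Let $m$ have the limit law, and put $\delta=(1-m)/2$. By \eqref{eq:rate} and the two constraints,
\[
\E[c(m)]\le R_0\le h\,\E[(1-\delta/q)_+],\qquad\E[m]\ge\rho.
\]
The equality case of \eqref{eq:ham} forces $m\in\{0,1\}$ almost surely. Then $R_0\ge\E[c(m)]=h\,\E[m]\ge\rho h$, a contradiction. Hence $\Lambda(\{\theta_1,\theta_2\})>0$, and (iv) fails. \hfill$\square$

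\end{document}
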